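# The Memory Cost of Accelerating Approximate Newton with Inexact Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Newton methods solve a linear system with an approximate Hessian at every iteration. With exact solves, one momentum vector lowers the iteration count from $\kappa$ to $\sqrt\kappa$, where $\kappa$ is the condition number relative to the approximate Hessian. We study black-box solves with worst-case relative error $\delta$. For every fixed $\delta>0$, we prove that a method that linearly combines a bounded number of stored vectors needs $\kappa^{1-o(1)}$ solves, even on quadratics. Its coefficients may follow any prescribed schedule, or depend continuously on all inner products generated so far. For constant coefficients, we show that the best speedup with $m$ vectors grows exponentially in $m$ until it reaches a power of $\kappa$. In that class, $\Theta(\log\kappa)$ vectors are therefore necessary and sufficient for polynomial acceleration. The upper bound holds globally for smooth strongly convex functions and every $\delta<1$. Our main tool is a new norm inequality for triangular matrices whose off-diagonal blocks have bounded rank.

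**Keywords:** Approximate Newton, Nesterov's Acceleration, Inexact Preconditioning, Short Recurrences, Lower Bounds

## 1. Introduction

Many large problems in learning and scientific computing take the form

$$\min_{x\in\mathbb R^d}F(x),$$

with $F$ smooth and strongly convex. An approximate Newton method replaces the Hessian by a cheaper matrix $H$. If $H/\kappa\preceq\nabla^2F\preceq H$, it gains one digit of accuracy in $O(\kappa)$ iterations. Ye, Luo and Zhang (2020) showed that momentum reduces this to $O(\sqrt\kappa)$ near the minimizer, even when the approximate Hessian is resampled at every iteration.

The systems with $H$ are often solved only approximately. Theorem 5 of Ye et al. (2020) allows this, but asks for a tolerance that is polynomially small in the condition number. The unaccelerated method tolerates any fixed relative error $\delta<1$. It is natural to look for a method that is as cheap as Nesterov's, accepts a fixed tolerance, and still accelerates. There is much freedom in the search: extra momentum terms, restarts, long steps, line searches and partial orthogonalization.

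We show that this search fails for a broad class of methods, and that the obstacle is memory. Our contributions are as follows.

- **Bounded memory rules out polynomial acceleration** (Theorem 1). Fix $\delta>0$ and $m$. Every method that stores $m$ vectors, with prescribed or continuously adaptive coefficients, needs $\kappa^{1-o(1)}$ solves in the worst case. Gradients may be free. The optimal exponent for such short recurrences thus jumps from $1/2$ to $1$ as soon as $\delta>0$.
- **A matrix inequality explains the obstruction** (Theorem 4). If a $T\times T$ strictly triangular matrix $K$ has off-diagonal blocks of bounded rank, and $(I+\lambda K)^{-1}$ is bounded for $\lambda\in[0,1]$, then $\|K\|\le T^{1+o(1)}$.
- **Logarithmic memory restores acceleration** (Theorems 5 and 6). For every $\delta<1$, an explicit method with $O(\log\kappa)$ vectors is globally accelerated by a power of $\kappa$. This amount of memory is optimal, up to a constant factor, among methods with constant coefficients.

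| Method | Vectors | Tolerance | Iterations per digit | Reference |
|---|---|---|---|---|
| Accelerated approximate Newton | $O(1)$ | polynomially small | $O(\sqrt\kappa)$, locally | Ye et al. (2020) |
| Approximate Newton | $1$ | fixed | $O(\kappa)$ | Eqn. (1) |
| Any prescribed or continuously adaptive method | fixed $m$ | fixed | at least $\kappa^{1-o(1)}$ | Theorem 1 |
| Any stationary method | $m$ | fixed | $\Omega(\kappa(\delta/4)^{15m})$, asymptotically | Theorem 5 |
| Algorithm 1 | $2\ell+2$ | fixed | $O(\kappa B^{-\sigma\ell}+B^\ell)$ | Theorem 6 |

Table 1: Memory and worst-case complexity. The constants $B>1$ and $\sigma>0$ are chosen from $\delta$.

**Organization.** Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives the accelerated method. Section 5 concludes. The proofs are in the appendices.

### 1.1. Related Work

Inexact preconditioning was analyzed for Chebyshev iteration by Golub and Overton (1988), and for conjugate gradients by Golub and Ye (1999) and Notay (2000). The closest lower bound is due to Knyazev and Lashuk (2007). They showed that flexible conjugate gradients can be forced to coincide with steepest descent. That result concerns one family of methods, and its preconditioners may vary by factors of order $\kappa$. Ours concerns general short recurrences, and the preconditioners stay within an arbitrarily small fixed tolerance of one matrix.

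Faber and Manteuffel (1984) characterized when short recurrences can produce exactly optimal Krylov iterates. Their theorem does not bound convergence rates. Chen et al. (2026) determined the transpose-free matrix–vector complexity of normal systems with spectrum in a sector, with no restriction on memory. Kuruzov et al. (2026) proved lower bounds for particular memory rules in subspace optimization. Lessard et al. (2016) analyzed fixed momentum methods under relative gradient errors, and Gaucher et al. (2026) discuss whether such errors obstruct acceleration. Our stationary class is close to that of Arjevani et al. (2016).

Several tools below are borrowed. The separation argument in Lemma 8 is the lossless S-procedure of robust control (Megretski and Treil, 1993), also used in performance estimation (Taylor et al., 2017). The link between memory and off-diagonal rank is classical (Dewilde and van der Veen, 1998), as is the log-determinant potential (Lai and Wei, 1982). Theorem 5 combines the gain–phase formula of Bode (1945) with an estimate of Newman (1964). Algorithm 1 uses the pole–zero ladder of Oustaloup et al. (2000), and its analysis follows the passivity approach of Zames and Falb (1968). Lucas et al. (2019) proposed several momentum buffers as a form of damping.

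## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|x\|_H^2=x^\top Hx$. For operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. Logarithms are natural unless a base is shown.

The *Hankel rank* of a lower triangular matrix $K$ is the largest rank of a block $(K_{ij})_{i>t,\,j\le t}$. It is also called the quasiseparable order.

### 2.2. Assumptions

Fix $\kappa>1$, $\delta\in(0,1)$ and a symmetric positive definite matrix $H$.

**Assumption 1** The function $F$ is differentiable, and for all $x,y$,

$$\frac1{2\kappa}\|y-x\|_H^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac12\|y-x\|_H^2 .$$

**Assumption 2** Each call $p=\mathrm{Solve}(v)$ returns a vector with

$$\|p-H^{-1}v\|_H\le\delta\|H^{-1}v\|_H .$$

The errors are otherwise arbitrary and may change between calls. A method knows $\kappa$ and $\delta$, and has access to $H$ only through the solver.

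For $g=\nabla F(y)$ and $p=\mathrm{Solve}(g)$, completing the square gives

$$F(y-p)\le F(y)-\frac{1-\delta^2}{2}\|g\|_{H^{-1}}^2 . \tag{1}$$

The unaccelerated method therefore multiplies $F-F^*$ by at most $1-(1-\delta^2)/\kappa$ per step.

### 2.3. Methods with Limited Memory

A method starts from $x_0$ and works with *primal* vectors (displacements) and *dual* vectors (combinations of gradients), initially zero. It performs a fixed sequence of operations of three kinds:

1. form a real linear combination of vectors of the same type;
2. compute the dual vector $\nabla F(x_0+u)$ from a primal vector $u$;
3. compute the primal vector $\mathrm{Solve}(v)$ from a dual vector $v$.

Its output is $x_0$ plus a primal vector. An **$m$-vector method** retains at most $m$ vectors across each solver call, besides $x_0$ and the input and answer of that call. Work and storage between calls are unlimited. The coefficients may depend on $\kappa$, $\delta$ and the number of calls. We consider two ways of choosing them.

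**Prescribed coefficients** are arbitrary numbers fixed in advance. They may vary with time and have any size or sign. Examples are Nesterov's method, Chebyshev iteration, scheduled restarts and all long-step schedules.

**Continuously adaptive coefficients** need only be defined on quadratics. Let $A$ be the Hessian, let $p_1,\dots,p_t$ be the answers so far, and put $Y=[x_0-x^*,p_1,\dots,p_t]$. The *Gram data* are

$$G_t=(Y^\top HY,\ Y^\top AY,\ Y^\top AH^{-1}AY).$$

They are *nonsingular* if $Y$ has independent columns. We require that the coefficients used after $t$ answers are continuous functions on the set of nonsingular $G_t$, and that the next solver input is nonzero on this set.

Such a method may use inner products with discarded vectors, and even with the unknown error. Examples are truncated flexible conjugate gradients and exact minimization over linearly independent stored directions.

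## 3. Approximate Newton with Bounded Memory

Our main result says that no method in these classes improves on the exponent of the unaccelerated iteration.

**Theorem 1** *For every $\delta\in(0,1)$, $m\ge1$ and $\varepsilon\in(0,1)$, there is $c>0$ with the following property. Let $\kappa>1$, and consider any $m$-vector method with prescribed or continuously adaptive coefficients that makes*

$$T\le c\,\kappa^{1-\varepsilon}$$

*solver calls. There are a quadratic $F$ in some finite dimension, a point $x_0\ne x^*$ and solver answers, satisfying Assumptions 1 and 2 with $H=I$, for which the output $\hat x$ obeys*

$$F(\hat x)-F^*\ge\tfrac14\,\big(F(x_0)-F^*\big).$$

**Remark 2** *The theorem applies to two related models. If the solver is called only on gradients, it is a lower bound for first-order methods with relative gradient error $\delta$. Also, every error $p-v$ of norm at most $\delta\|v\|$ equals $Ev$ for a scaled reflection $E$ with $\|E\|\le\delta$, as in Knyazev and Lashuk (2007). The bad answers are therefore exact solves with symmetric positive definite approximate Hessians $H^{(t)}$, one per call, that satisfy $\|(H^{(t)})^{-1}-I\|\le\delta$.*

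**Remark 3** *The constant $c$ comes from a compactness argument and is not explicit. The theorem does not cover discontinuous rules, such as restarts triggered by a test, or random coefficients that are hidden from the solver.*

### 3.1. Theoretical Analysis

The usual polynomial method does not detect memory. With a fixed linear solver, every residual polynomial can be applied one linear or quadratic factor at a time, using a constant number of vectors. We instead encode the entire computation in a triangular matrix and prove the following inequality.

**Theorem 4** *For all $k,\Lambda\ge1$ and $\beta\in(0,1)$ there is a constant $C$ with the following property. If a strictly lower triangular $T\times T$ matrix $K$ has Hankel rank at most $k$, and*

$$\|(I+\lambda K)^{-1}\|\le\Lambda\qquad\text{for all }\lambda\in[0,1],$$

*then $\|K\|^\beta\le CT$.*

In the application, $K$ records how past answers enter future solver inputs. Bounded memory bounds its Hankel rank. After a diagonal rescaling, tolerance to errors bounds its resolvent, while progress on the smallest eigenvalue forces $\|K\|=\Omega(\kappa)$. This proves Theorem 1 for prescribed coefficients. A fixed-point argument then handles adaptive coefficients.

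### 3.2. Stationary Methods

A **stationary $m$-vector method** repeats one iteration with constant coefficients. The iteration uses one gradient and any fixed number of solves, and passes $m$ vectors to the next iteration. The iterate $x_t$ is $x_0$ plus a fixed combination of the stored primal vectors.

The method has *rate* $\rho\in(0,1)$ if $\limsup_t\|x_t-x^*\|^{1/t}\le\rho$ whenever Assumptions 1 and 2 hold. For this class the dependence on memory is explicit.

**Theorem 5** *If a stationary $m$-vector method has rate $\rho$, then*

$$1-\rho\le\frac2\kappa\left(\frac4\delta\right)^{15m}.$$

*This holds even if the rate is required only for two-dimensional quadratics and fixed linear solvers.*

## 4. Multiscale Accelerated Approximate Newton

We now show that additional vectors give an exponential gain. Algorithm 1 keeps momentum on $\ell$ geometrically spaced time scales. It applies half of the momentum filter before the solver and half after it, which lets the energy dissipated by the filter absorb the solver's error.

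Choose $\sigma>0$ and $B>1$ such that

$$\phi:=\frac\sigma2(\pi+\log B)<\arccos\delta .$$

Any $\sigma<\frac2\pi\arccos\delta$ is allowed when $B$ is close enough to one. For an integer $\ell\ge0$, set

$$\omega_i=B^{-i},\qquad \gamma=B^{\sigma/2},\qquad \alpha=\frac{1-\delta^2}8,\qquad \nu=\cos\phi-\delta,$$

$$N=\kappa B^{-\sigma\ell}+B^\ell,\qquad \tau=\frac{\alpha\nu}{2N},\qquad\rho=(1+\tau)^{-1/2}.$$

**Algorithm 1** Multiscale Accelerated Approximate Newton.

1. **Input:** $y_0=x_0$, and two banks $a,a'$ of $\ell$ zero vectors each.
2. **For** $t=0,1,\dots$:
   - $g_t=\nabla F(y_t)$ and $u_t=\mathrm{Filter}(a,g_t)$;
   - $p_t'=\mathrm{Solve}(g_t)$ and $x_{t+1}=y_t-p_t'$;
   - $p_t=\mathrm{Solve}(u_t)$ and $w_t=\mathrm{Filter}(a',p_t)$;
   - $y_{t+1}=x_{t+1}-\alpha\rho\,w_t$.

The routine $\mathrm{Filter}(a,v)$ performs the following updates for $i=1,\dots,\ell$, and then returns $v$:

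$$a_i\leftarrow\frac{\rho a_i+(\gamma-1)\omega_iv}{1+\omega_i},\qquad v\leftarrow v+a_i .$$

This is a stationary $(2\ell+2)$-vector method.

**Theorem 6** *Under Assumptions 1 and 2, for every $x_0$ and $T$, Algorithm 1 satisfies*

$$F(x_T)-F^*\le2\left(1+\frac{\alpha\nu}{2(\kappa B^{-\sigma\ell}+B^\ell)}\right)^{-T}\big(F(x_0)-F^*\big).$$

With $\ell=\ell_*:=\lfloor\log_B\kappa/(1+\sigma)\rfloor$, the method reaches relative accuracy $\epsilon$ in $O(\kappa^{1/(1+\sigma)}\log(2/\epsilon))$ iterations. Thus $O(\log\kappa)$ vectors attain any exponent above $\pi/(2\pi-2\arcsin\delta)$. This threshold is $3/5$ at $\delta=1/2$ and is below $0.52$ at $\delta=1/10$. It agrees with the exponent of Chen et al. (2026) for a sector of half-angle $\arcsin\delta$.

For a given $m$, take $\ell=\min\{\lfloor m/2\rfloor-1,\ell_*\}$. Then $N\le2\kappa B^{-\sigma\ell}$ and $1-\rho\ge\tau/4$. Together with Theorem 5, this gives the following trade-off.

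**Corollary 7** *Fix $\delta\in(0,1)$, and let $\rho_m$ be the infimum of the rates of stationary $m$-vector methods. There is $c=c(\delta)>0$ such that, for all $m\ge2$ and $\kappa>1$,*

$$c\min\{e^{cm},\kappa^c\}\le\kappa(1-\rho_m)\le2(4/\delta)^{15m}.$$

*Hence $\Theta(\log\kappa)$ vectors are necessary and sufficient for a stationary method to gain some fixed positive power of $\kappa$.*

## 5. Conclusion

With exact solves, acceleration costs one extra vector. Under worst-case errors of any fixed relative size, no bounded number of vectors gives polynomial acceleration with prescribed or continuously adaptive coefficients. A logarithmic number suffices, and is necessary for stationary methods. Two questions remain open: whether $\Omega(\log\kappa)$ vectors are also necessary with time-varying coefficients, and whether Theorem 1 extends to discontinuous or randomized rules.

## Appendix A. Proof of Theorem 1

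Let $H=I$, $q=1/\kappa$ and $F(x)=\frac12\|x-x^*\|_A^2$, where $qI\preceq A\preceq I$. Write $r=x_0-x^*$.

A *scheme* of length $T$ is a triple $\theta=(a,K,b)$, with $a,b\in\mathbb R^T$ and $K$ strictly lower triangular. A *$\delta$-run* of the scheme consists of $A$, $r\ne0$ and $p_1,\dots,p_T$ such that

$$v_t=A\Big(a_tr-\sum_{s<t}K_{ts}p_s\Big),\qquad\|p_t-v_t\|\le\delta\|v_t\|. \tag{2}$$

The run is *bad* if $\|r-\sum_sb_sp_s\|_A\ge\frac12\|r\|_A$.

**Proof of Theorem 1** Fix the coefficients of an $m$-vector method. Every primal vector is a combination of answers. Every dual vector is $A$ times a combination of $r$ and answers. The solver inputs and the output error therefore have the form above for some scheme.

Attach to each vector its row of coefficients on $p_1,\dots,p_{t-1}$. From call $t$ onward, every such row is a combination of the rows of $v_t$ and of the $m$ retained vectors. Thus $K$ has Hankel rank at most $m+1$.

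Lemma 8 now gives the result for prescribed coefficients. Lemma 8 with tolerance $\delta/2$, followed by Lemma 9, gives it for continuously adaptive coefficients. ∎

**Lemma 8** *Given $\delta,\varepsilon\in(0,1)$ and $k\ge1$, there is $c>0$ such that every scheme of length $T\le c\kappa^{1-\varepsilon}$ and Hankel rank at most $k$ has a bad $\delta$-run.*

**Proof** The case $T=0$ is trivial, so by decreasing $c$ we may assume $\kappa>8/\delta^2$. Suppose there is no bad run.

*Rescaling.* For $\lambda\in[q,1]$ and $(\zeta,p)\in\mathbb R\times\mathbb R^T$, put $v=\lambda(a\zeta-Kp)$ and

$$\psi_0=\lambda(\zeta-b^\top p)^2-\lambda\zeta^2/4,\qquad\psi_t=\delta^2v_t^2-(p_t-v_t)^2\quad(1\le t\le T).$$

The convex hull of the vectors $\psi$ with $\zeta^2+\|p\|^2=1$ is compact. We claim that it misses the nonnegative orthant.

Otherwise, use one coordinate for each term of a convex combination in the orthant, and scale it by the square root of its weight. This gives a diagonal $A$ and vectors $r,p_1,\dots,p_T$, not all zero, that satisfy (2) and the inequality for a bad run. If $r=0$, then (2) forces every $p_t=0$. So $r\ne0$, and we have a bad run, a contradiction.

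Strict separation gives weights $d_t\ge0$ with $\sum_{t=0}^Td_t\psi_t<0$ on the hull. By compactness we can perturb them to be positive, and then normalize $d_0=1$. Let $D=\mathrm{diag}(\sqrt{d_1},\dots,\sqrt{d_T})$, and replace $(a,K,b)$ by $(Da,DKD^{-1},D^{-1}b)$. The Hankel rank is unchanged. For all $\lambda\in[q,1]$, $\zeta$ and $p$, we now have

$$\lambda(\zeta-b^\top p)^2+\delta^2\|v\|^2\le\lambda\zeta^2/4+\|p-v\|^2,\qquad v=\lambda(a\zeta-Kp). \tag{3}$$

*The norm of $K$ is large.* Let $S(\lambda)=(I+\lambda K)^{-1}$. Taking $\zeta=0$ and $p=S(\lambda)e$ in (3), with $e$ arbitrary, gives

$$\|I-S(\lambda)\|\le1/\delta,\qquad\|S(\lambda)^\top b\|\le\lambda^{-1/2}.$$

In particular, $\|S(\lambda)\|\le2/\delta$. Taking $\zeta=1$ and $p=v=\lambda S(\lambda)a$ gives

$$\|S(\lambda)a\|\le\frac1{2\delta\sqrt\lambda},\qquad\lambda b^\top S(\lambda)a\ge\frac12 .$$

Let $\lambda_0=1/\max\{1,\|K\|\}$. If $\lambda_0\ge q$, then $\|I+\lambda_0K\|\le2$ implies $\|a\|\|b\|\le2/(\delta\lambda_0)$. Consequently,

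$$\frac12\le q\,b^\top S(q)a\le\frac{4q}{\delta^2\lambda_0}.$$

If $\lambda_0<q$, then $\|K\|>\kappa$. In both cases $\|K\|\ge\delta^2\kappa/8$.

*Applying Theorem 4.* Put $K'=\frac12KS(q)=(I-S(q))/(2q)$. This matrix is strictly lower triangular. Block triangular inversion shows that its Hankel rank is at most $k$.

For $\lambda\in[0,1]$, let $\mu=q+\lambda/2\in[q,1]$. Then

$$(I+\lambda K')^{-1}=(1-q/\mu)S(\mu)+(q/\mu)I,$$

which has norm at most $2/\delta$. Moreover,

$$\|K'\|\ge\frac{\|K\|}{2(1+q\|K\|)}\ge\frac{\delta^2\kappa}{18}.$$

Theorem 4 gives $(\delta^2\kappa/18)^{1-\varepsilon}\le CT$, which is impossible when $c$ is small enough. ∎

**Lemma 9** *Suppose every scheme of length $T$ and Hankel rank at most $m+1$ has a bad $(\delta/2)$-run. Then every continuously adaptive $m$-vector method with $T$ calls has an execution that is a bad $\delta$-run.*

**Proof** Let $\mathcal M_t$ be the set of all Gram data $G_t$, over all dimensions. It is the convex cone generated by the compact set

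$$\{(yy^\top,\lambda yy^\top,\lambda^2yy^\top):\ \|y\|=1,\ \lambda\in[q,1]\}.$$

The first component of each generator has trace one, so the cone is closed. Evaluating the method's rules on the leading blocks of a nonsingular $G\in\mathcal M_T$ gives a scheme $\theta(G)$. This scheme is continuous in $G$ and has Hankel rank at most $m+1$.

*Bad runs form a convex set.* For a scheme $\theta$, let $\mathcal B(\theta)$ consist of the Gram data of bad $\delta$-runs with $\|r\|=1$ and

$$\mathrm{dist}\big(p_t,\mathrm{span}(r,p_1,\dots,p_{t-1})\big)\ge\tfrac\delta2\|v_t\|\quad\text{for all }t. \tag{4}$$

After squaring, all these conditions are linear constraints on $G$, with (4) giving one inequality for each combination of $r,p_1,\dots,p_{t-1}$. Their coefficients are continuous in $\theta$. Hence $\mathcal B$ has convex values and a closed graph.

Each $\mathcal B(\theta(G))$ is nonempty. To see this, take a bad $(\delta/2)$-run with $\|r\|=1$. Add $T$ coordinates on which $A=I$ and $r=0$. At call $t$, add a further error of length $\frac\delta2\|v_t\|$ along the $t$-th new coordinate, where $v_t$ is the full input. The total error is at most $\delta\|v_t\|$, and (4) holds. The original coordinates are unchanged, so the run remains bad.

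*An invariant compact set.* Let $\mathcal C_0=\{G_0\in\mathcal M_0:\|r\|=1\}$. Suppose $\mathcal C_{t-1}$ is compact and convex, and consists of nonsingular data. On this set, the rows $(a_t,K_{t,\cdot})$ chosen by the method form a compact set $\Theta_t$ that excludes zero.

Consider all $G_t\in\mathcal M_t$ that extend an element of $\mathcal C_{t-1}$ and satisfy (2) and (4) at time $t$ for some row in $\Theta_t$. They form a closed and bounded set. They are nonsingular by (4), since $v_t\ne0$. Their convex hull $\mathcal C_t$ is again compact and consists of nonsingular data extending elements of $\mathcal C_{t-1}$.

Induction on $t$ shows that $\mathcal B(\theta(G))\subseteq\mathcal C_T$ for every $G\in\mathcal C_T$. Kakutani's theorem (1941) states that a correspondence from a nonempty compact convex set to itself, with closed graph and nonempty convex values, has a fixed point. Thus some $G$ lies in $\mathcal B(\theta(G))$.

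Realize $G$ by a run and let the solver return its vectors $p_t$. The method then chooses exactly the coefficients $\theta(G)$, so its execution is this bad run. ∎

## Appendix B. Proof of Theorem 4

We pass to a limit and show that the limiting operator cannot exist.

A *chain* on a complex Hilbert space is a totally ordered family of orthogonal projections $Q_t$ that decreases from $I$ to $0$ and contains both. We call the indices *cuts*. For matrices, $Q_t$ projects onto the coordinates after $t$.

An operator $K$ is *causal* if it preserves the range of every $Q_t$. In that case its commutator is $[Q_t,K]=Q_tK(I-Q_t)$. For an interval $J=(s,t)$, put $E_J=Q_s-Q_t$, and let $K_J$ be the compression of $K$ to the range of $E_J$. Compression to an interval preserves products of causal operators. A *partition* is a finite division of the chain into consecutive intervals. Its *mesh* is the largest value of $\|K_J\|$ among them.

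**Lemma 10** *Let $K$ be a bounded causal operator with the following properties.*

1. *The ranks of the commutators $[Q_t,K]$ are bounded.*
2. *For some $C$ and $\beta\in(0,1)$, and every $\epsilon\in(0,1]$, there is a partition of mesh at most $\epsilon$ with at most $C\epsilon^{-\beta}$ intervals.*
3. *$\sup_{\lambda\ge0}\|(I+\lambda K)^{-1}\|<\infty$.*

*Then $K=0$.*

**Proof of Theorem 4** Suppose that a sequence of admissible matrices has $\|K\|^\beta/T\to\infty$. Consider one of them, with $\|K\|\ge2$.

For $j\ge0$, let $n_j\le T$ be the least number of intervals in a partition of mesh at most $2^j$. Choose $j_*$ to maximize $2^{\beta j}(n_j-1)$, and put $M=n_{j_*}-1$. Comparison with the index satisfying $\|K\|/2\le2^j<\|K\|$ gives

$$M\ge1,\qquad2^{\beta j_*}T\ge(\|K\|/2)^\beta .$$

Thus $j_*\to\infty$ along the sequence.

Pair consecutive intervals of a minimal partition at level $j_*$. By minimality, this gives at least $M/2$ disjoint intervals $L$ with $\|K_L\|>2^{j_*}$.

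For $0\le i\le j_*$, a minimal partition at level $j_*-i$ has at most $2^{\beta i}M$ interior cuts. Let $c_i(L)$ count those inside $L$. For a fixed $\beta'\in(\beta,1)$,

$$\sum_L\sum_{i=0}^{j_*}2^{-\beta'i}c_i(L)\le\frac M{1-2^{\beta-\beta'}}.$$

Hence some $L$ has $c_i(L)\le C'2^{\beta'i}$ for all $i\le j_*$, where $C'$ depends only on $\beta$ and $\beta'$.

The matrix $\tilde K=K_L/\|K_L\|$ has norm one and Hankel rank at most $k$. It satisfies $\|(I+\lambda\tilde K)^{-1}\|\le\Lambda$ for $0\le\lambda\le2^{j_*}$. For each $i\le j_*$, it has a partition of mesh at most $2^{-i}$ with at most $1+C'2^{\beta'i}$ intervals.

Take the Hilbert space ultraproduct of these matrices along a free ultrafilter. Sequences of cuts define a chain on it. Ultraproducts preserve algebraic identities and uniform rank bounds, and operator norms pass to their limits. For each fixed $i$, the partitions have a bounded number of intervals, so they also pass to the limit.

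The resulting operator has norm one and satisfies the hypotheses of Lemma 10 with exponent $\beta'$. This is a contradiction. ∎

**Proof of Lemma 10** Suppose $K\ne0$. By hypothesis 2, $K$ is block triangular with arbitrarily small diagonal blocks. Its spectrum is therefore $\{0\}$, and $S(\lambda)=(I+\lambda K)^{-1}$ is causal and entire in $\lambda$. Its compression to $J$ is $S_J=(I+\lambda K_J)^{-1}$.

*Step 1: We may assume that $S(\lambda)\to0$ strongly as $\lambda\to+\infty$.*

Let $\mathcal R$ be the closure of the range of $K$. Since $S(\lambda)K=(I-S(\lambda))/\lambda\to0$, hypothesis 3 gives $S(\lambda)\to0$ on $\mathcal R$. On $\ker K$ we have $S(\lambda)=I$. For any $f$, a weak limit point $f_0$ of $S(\lambda)f$ lies in $\ker K$, and $f-f_0\in\mathcal R$. Hence $I-S(\lambda)$ converges strongly to a bounded causal idempotent $\Pi$ with range $\mathcal R$.

Let $k$ bound the ranks in hypothesis 1. The identity $[Q_t,I-S]=\lambda S[Q_t,K]S$ shows that $[Q_t,\Pi]$ has rank at most $k$.

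Let $Q_t'$ be the orthogonal projection of $\mathcal R$ onto $\mathcal R\cap\mathrm{ran}\,Q_t$. The restriction $K'=K|_{\mathcal R}$ is causal for this chain. If $f\in\mathcal R$ and $[Q_t,\Pi]f=0$, then $Q_tf\in\mathcal R$, so $Q_t'f=Q_tf$. Thus $Q_t'-Q_t$ has rank at most $k$ on $\mathcal R$, and $[Q_t',K']$ has rank at most $3k$.

For $J=(s,t)$ and $f$ in the range of $E_J'=Q_s'-Q_t'$, causality gives

$$Kf=\Pi K_JE_Jf+\Pi Q_tKf .$$

The projection $E_J'$ annihilates the last term. Therefore $\|K_J'\|\le\|\Pi\|\|K_J\|$. All three hypotheses hold for $K'$ on the nonzero space $\mathcal R$, and we replace $K$ by $K'$.

Call $J$ *nontrivial* if $E_J\ne0$. Since $S_J\to0$ strongly, we now have

$$K_J\ne0\quad\text{for every nontrivial }J. \tag{5}$$

Fix successively refining partitions $\mathcal P_n$ with mesh tending to zero. We claim that

$$\max_{J\in\mathcal P_n}\|E_Jf\|\to0\quad\text{for every }f. \tag{6}$$

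Otherwise, König's lemma gives nested intervals $J_n\in\mathcal P_n$ with $E_{J_n}f\to f'\ne0$. The vector $f'$ lies in the range of every $E_{J_n}$. For each fixed $\lambda$,

$$\langle S(\lambda)f',f'\rangle=\lim_n\langle S_{J_n}(\lambda)f',f'\rangle=\|f'\|^2,$$

which contradicts $S(\lambda)\to0$.

*Step 2: On some nontrivial interval, $K$ is the lower triangular part of a finite-rank operator.*

Among nontrivial intervals, choose $L=(s,t)$ to maximize the rank of $X=Q_tK(I-Q_s)$. With $X^+$ denoting the pseudoinverse, define the finite-rank operator

$$Z=E_LK(I-Q_s)\,X^+\,Q_tKE_L .$$

Let $(s',t')\subseteq L$ be nontrivial. The operator $Q_{t'}K(I-Q_{s'})$ contains $X$ as a corner block and, by maximality, has the same rank. The Schur complement of that block therefore vanishes:

$$E_{(t',t)}(K-Z)E_{(s,s')}=0 .$$

Now fix a cut $u$ in $L$ with $(s,u)$ nontrivial. Apply this identity to the last nontrivial piece of $\mathcal P_n$ within $(s,u)$, extended to end at $u$. By (6), its projection tends strongly to zero. Hence

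$$E_{(u,t)}(K-Z)E_{(s,u)}=0 .$$

This also holds when $(s,u)$ is trivial.

Replace $K$ by $K_L$, which is nonzero by (5). Hypotheses 2 and 3 and property (6) are inherited. Write $Z=UV^*$, where $U$ and $V$ have domain $\mathbb C^r$ for some $r\ge1$, and put $U_J=E_JU$ and $V_J=E_JV$. We have shown that

$$E_{J'}KE_J=U_{J'}V_J^*\quad\text{whenever }J\text{ precedes }J'. \tag{7}$$

*Step 3: The associated transfer matrices have determinant one.*

Define the entire $r\times r$ matrix function

$$\Phi_J(\lambda)=I-\lambda V_J^*S_J(\lambda)U_J .$$

Take consecutive intervals $J_1,\dots,J_n$, and abbreviate the subscript $J_i$ by $i$. By (7), forward substitution in $(I+\lambda K)x=f$ reads

$$x_i=S_i(f_i-\lambda U_i\xi_{i-1}),\qquad\xi_i=\Phi_i\xi_{i-1}+V_i^*S_if_i, \tag{8}$$

where $\xi_i=\xi_{i-1}+V_i^*x_i$ and $\xi_0=0$. Running the same recursion with $f=0$ and arbitrary $\xi_0$ shows that the transfer matrix of the union is $\Phi_n\cdots\Phi_1$.

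Fix $\lambda\in\mathbb C$. By (6), applied to the columns of $U$ and $V$, every factor of a sufficiently fine partition is close to $I$. So $\det\Phi_J$ has no zeros.

For $|\lambda|\ge1$, use hypothesis 2 with $\epsilon=1/(2|\lambda|)$. Each factor then has norm at most $1+2|\lambda|\|U\|\|V\|$, so

$$\log\|\Phi_J(\lambda)\|\le C(2|\lambda|)^\beta\log\big(1+2|\lambda|\|U\|\|V\|\big).$$

By Hadamard's factorization theorem, a zero-free entire function of order less than one is constant. Thus $\det\Phi_J\equiv1$.

Hypothesis 3 now gives, uniformly in $J$ and real $\lambda\ge2$,

$$\|\Phi_J(\lambda)\|\le C_1\lambda,\qquad\|\Phi_J(\lambda)^{-1}\|\le(C_1\lambda)^{r-1}. \tag{9}$$

*Step 4: For real $\lambda\ge2$, we have $\|I-S(\lambda)\|_F^2\le C_2\log\lambda$.*

Take any partition, and let $\Psi_i=\Phi_i\cdots\Phi_1$, with $\Psi_0=I$. By (8), the block $(i,j)$ of $I-S$ for $i>j$ equals $Y_iX_j$, where

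$$Y_i=\lambda S_iU_i\Psi_{i-1},\qquad X_j=\Psi_j^{-1}V_j^*S_j .$$

We have $\sum_i\|U_i\|^2\le\|U\|_F^2$, and likewise for $V$. By (9), there is a constant $h$, independent of $\lambda$ and the partition, with

$$\sum_i\|Y_i\|^2+\sum_j\|X_j\|^2\le\lambda^h .$$

Define the $r\times r$ matrices

$$M_j=\lambda^{-h}I+\sum_{i\le j}X_iX_i^*,\qquad O_j=\sum_{i>j}Y_i^*Y_i .$$

The block of $I-S$ across cut $j$ has norm at most $\|I-S\|$. Hence

$$\|O_j^{1/2}M_jO_j^{1/2}\|\le1+\|I-S\|^2\le C_3,$$

and so $O_j\preceq C_3M_j^{-1}$. Using $1-x\le-\log x$, we obtain

$$
\begin{aligned}
\sum_{i>j}\|Y_iX_j\|_F^2&=\sum_j\mathrm{tr}\big(O_j(M_j-M_{j-1})\big)\\
&\le C_3\sum_j\mathrm{tr}(I-M_j^{-1}M_{j-1})\\
&\le C_3\log\frac{\det M_n}{\det M_0}\le C_3\,r\log(1+\lambda^{2h}).
\end{aligned}
$$

As the mesh tends to zero, the diagonal blocks of $I-S$ tend to zero in norm. Lower semicontinuity of the Hilbert–Schmidt norm proves the claim.

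*Step 5: The resolvent is constant.*

By Step 4, $K=(I-S)(I+\lambda K)/\lambda$ is compact. Let $s_1\ge s_2\ge\cdots$ be its singular values.

If $s_j\ge1/\lambda$ with $\lambda\ge2$, then $\|\lambda Kf\|\ge\|f\|$ on a $j$-dimensional subspace. On its image under $I+\lambda K$, we have $\|(I-S)f\|\ge\|f\|/2$. Step 4 gives $j\le4C_2\log\lambda$. Hence $s_j$ decays exponentially in $j$.

We use two standard facts for trace-class operators (Gohberg and Krein, 1969, Chapters IV and V). First, $\det(I+\lambda K)$ is the product of $1+\lambda\mu$ over the eigenvalues $\mu$ of $K$, so here it equals one. Second,

$$|\det(I+\lambda K)|\,\|(I+\lambda K)^{-1}\|\le\prod_j(1+|\lambda|s_j).$$

It follows that $\log\|S(\lambda)\|=O(\log^2|\lambda|)$ as $|\lambda|\to\infty$.

Every function $\langle S(\lambda)f,f'\rangle$ is thus entire of order zero and bounded on the positive axis. By the Phragmén–Lindelöf theorem, an entire function of order less than $1/2$ that is bounded on a ray is constant. Therefore $S\equiv I$ and $K=0$, contradicting (5). ∎

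## Appendix C. Proof of Theorem 5

Identify $\mathbb R^2$ with $\mathbb C$. Take $H=I$, $x_0-x^*=1$ and $F(x)=\frac\lambda2|x-x^*|^2$, where $\lambda\in[q,1]$ and $q=1/\kappa$. Let the solver multiply by a complex number $\chi$ with $|\chi-1|\le\delta$. Let $\Omega$ be the set of products $\mu=\lambda\chi$.

*The transfer function omits a sector.* The map from gradients to the displacements at which gradients are evaluated has transfer function $-\chi k(z)$. Here $k$ is real rational, has degree at most $m$, and satisfies $k(0)=0$. Similarly, the map from gradients to $x_t-x_0$ is $-\chi b(z)$ for a rational $b$. Therefore

$$(1-z)\sum_{t\ge0}(x_t-x^*)z^t=1-\frac{\mu b(z)}{1+\mu k(z)} .$$

Rate $\rho$ implies that the last fraction has no pole in $|z|<1/\rho$ and equals one at $z=1$. In particular $b\not\equiv0$. Comparing two values of $\mu$ shows that $k(1)=\infty$.

In this disc, $-1/k$ omits the interior of $\Omega$. Otherwise we could move to a nearby point where $b\ne0$ and choose $\mu=-1/k$ there, which would produce a pole.

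Put $f=(1+qk)/(1+k)$. Then $f=-w$ is equivalent to $-1/k=(q+w)/(1+w)$. If $|\arg w|<\delta$ and $\lambda=(q+|w|)/(1+|w|)$, then

$$\frac1\lambda\left|\frac{q+w}{1+w}-\lambda\right|=\frac{(1-q)\,\big|w-|w|\big|}{|1+w|\,(q+|w|)}<\delta .$$

The points $q$ and $1$ are also interior to $\Omega$. Hence $f$ has no zeros or poles in the disc, and $|\arg f|\le\pi-\delta$.

Regard $f$ as a function of $s=(1-\rho z)/(1+\rho z)$ in the right half-plane. Then $f(1)=1$ and $f(s_0)=q$, where $s_0=(1-\rho)/(1+\rho)$. Write $\vartheta(\omega)=\arg f(i\omega)$. The Schwarz integral formula for $\log f$ gives

$$\log\kappa=\frac2\pi\int_0^\infty\vartheta(\omega)\left(\frac\omega{\omega^2+s_0^2}-\frac\omega{\omega^2+1}\right)d\omega .$$

The kernel lies between $0$ and $1/\omega$, and its integral is $\log(1/s_0)$. Thus

$$\log(\kappa s_0)\le\frac2\pi\int_0^\infty\left(\vartheta(\omega)-\frac\pi2\right)_+\frac{d\omega}\omega . \tag{10}$$

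*The degree bounds the excess phase.* Write $f=f_1/f_2$ with real polynomials of degree at most $m$, and

$$f_1(i\omega)f_2(-i\omega)=P(\omega)+iR(\omega).$$

Here $P$ is even, $R$ is odd, and both have degree at most $2m$. Where $\vartheta>\pi/2$, the number $y=\tan(\vartheta-\pi/2)=-P/R$ lies in $(0,1/\delta]$.

Let $n=\lceil\log_2(1/\delta)\rceil$ and $P_j=2^jR-P$ for $0\le j\le n$. For the least $j\ge0$ with $y\le2^j$,

$$\frac2\pi\arctan y\le\frac{2y}{2^j}\le\log\frac{2^j+y}{2^j-y}=\log\left|\frac{P_j(\omega)}{P_j(-\omega)}\right| .$$

For each nonzero root $\zeta$ of $P_j$, we use Newman's estimate

$$\int_0^\infty\left|\log\left|\frac{\omega-\zeta}{\omega+\zeta}\right|\right|\frac{d\omega}\omega\le\int_0^\infty\log\left|\frac{\omega+|\zeta|}{\omega-|\zeta|}\right|\frac{d\omega}\omega=\frac{\pi^2}2 .$$

Zero roots contribute nothing. Summing over the roots and over $j$ bounds the right side of (10) by

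$$(n+1)\pi^2m\le15m\log(4/\delta).$$

Since $1-\rho\le2s_0$, the theorem follows. ∎

## Appendix D. Proof of Theorem 6

Define $\omega=\omega_\ell$ and

$$W(s)=\prod_{i=1}^\ell\frac{s+\gamma\omega_i}{s+\omega_i}.$$

**Lemma 11** *For $\mathrm{Re}\,s\ge0$,*

$$|\arg W(s)^2|\le\phi,\qquad|s||W(s)|^2\le|s+1|,\qquad|W(s)|\ge\frac{\gamma^\ell\omega}{|s+\omega|}.$$

**Proof** We have

$$\log W(s)=\int_0^{\log\gamma}\sum_i\frac{\omega_ie^u}{s+\omega_ie^u}\,du .$$

For $s\ne0$, the imaginary part of $e^u/(s+e^u)$ is at most $|s|e^u/(|s|^2+e^{2u})$ in absolute value. This function of $u$ is unimodal, with maximum $1/2$ and integral $\pi/2$. Its sum over a progression of step $\log B$ is at most $\frac12+\frac\pi{2\log B}$. Multiplying by $2\log\gamma=\sigma\log B$ proves the first bound. The case $s=0$ is immediate.

The function $u\mapsto\log|s+e^u|$ is increasing and convex, and $\gamma^2\le B$. Hence

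$$|s+\gamma\omega_i|^2\le|s+\omega_i||s+\omega_{i-1}|.$$

The product telescopes to $|W|^2\le|s+1|/|s+\omega|$, which gives the second bound.

Finally, $|1+s/(\gamma\omega_i)|\ge|1+s/\omega_{i-1}|$. Telescoping gives $|W|\ge\gamma^\ell|1+s|/|1+s/\omega|$, which gives the third. ∎

**Proof of Theorem 6** The algorithm is invariant under linear changes of variables, so take $H=I$. Put $e_t=F(x_t)-F^*$.

Let $\hat g_t=\rho^{-t}g_t$ for $0\le t<T$, and let it be zero otherwise. Define $\hat p'$ in the same way. On square-summable sequences indexed by $\mathbb Z$, let $z$ be the delay operator, and write $s=1-z$ and $W=W(s)$.

Set $\hat u=W\hat g$. Let $\hat p_t=\rho^{-t}p_t$ for $0\le t<T$, let $\hat p_t=\hat u_t$ otherwise, and set $\hat w=W\hat p$. The filter updates give $\hat u_t=\rho^{-t}u_t$ and $\hat w_t=\rho^{-t}w_t$ for $0\le t<T$. Assumption 2 gives

$$\|\hat p-\hat u\|\le\delta\|\hat u\|,\qquad\|\hat p\|\le2\|\hat u\|,\qquad\|\hat p'\|\le2\|\hat g\|.$$

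Write $\mathcal D=\|\hat g\|^2+\|\hat u\|^2$.

*Dissipation.* On $|z|=1$, Lemma 11 gives

$$\mathrm{Re}(zW^2)=\mathrm{Re}\,W^2-\mathrm{Re}(sW^2)\ge|W|^2\cos\phi-3 .$$

By Parseval's identity, $\|(zW)^*\hat g\|=\|\hat u\|$. Therefore

$$\langle\hat g,z\hat w\rangle=\langle\hat g,zW^2\hat g\rangle+\langle(zW)^*\hat g,\hat p-\hat u\rangle\ge\nu\|\hat u\|^2-3\|\hat g\|^2 .$$

Convexity and (1) imply

$$e_{t+1}-e_t\le\langle g_t,y_t-x_t\rangle-4\alpha\|g_t\|^2 .$$

Since $\rho^{-t}(y_t-x_t)=-\alpha\hat w_{t-1}$, summation gives

$$\sum_{t=0}^{T-1}\rho^{-2t}(e_{t+1}-e_t)\le-\alpha\nu\mathcal D . \tag{11}$$

*Dissipation controls the error.* Extend $y_t=x_0$ to $t<0$. Put $\hat y_t=\rho^{-t}(y_t-x^*)$ for $t<T$, and $\hat y_t=0$ for $t\ge T$.

Strong convexity and (1) give

$$e_{t+1}+\frac1{2\kappa}\|y_t-x^*\|^2\le\langle g_t,y_t-x^*\rangle .$$

Negative times contribute at most $e_0/\tau$ to $\|\hat y\|^2/(2\kappa)$. Hence

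$$\sum_{t=0}^{T-1}\rho^{-2t}e_{t+1}+\frac{\|\hat y\|^2}{2\kappa}\le\frac{e_0}\tau+\langle\hat g,\hat y\rangle . \tag{12}$$

Let $h=((s+\omega)^{-1})^*\hat g$. This sequence vanishes for $t\ge T$. By Parseval's identity and Lemma 11,

$$\omega\|h\|\le\min\{\|\hat g\|,\gamma^{-\ell}\|\hat u\|\},\qquad\omega\|W^*h\|\le\|\hat u\|.$$

For every $t<T$, the updates imply

$$((s+\omega)\hat y)_t=(1+\omega-\rho)\hat y_t-\hat p'_{t-1}-\alpha\rho\hat w_{t-1}.$$

Also $1-\rho\le\tau\le\omega$. Pairing with $h$ gives

$$\langle\hat g,\hat y\rangle\le2\gamma^{-\ell}\|\hat u\|\|\hat y\|+\frac2\omega\mathcal D\le\frac{\|\hat y\|^2}{2\kappa}+2N\mathcal D .$$

By (12), we obtain $\sum_{t=0}^{T-1}\rho^{-2t}e_{t+1}\le e_0/\tau+2N\mathcal D$.

The left side of (11) equals

$$\rho^{-2T}e_T-e_0-\tau\sum_{t=0}^{T-1}\rho^{-2t}e_{t+1}.$$

Consequently,

$$\rho^{-2T}e_T\le2e_0+(2N\tau-\alpha\nu)\mathcal D=2e_0 .$$

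This is the stated bound. ∎
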